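# Download Time Bounds for Availability Codes with General Locality and Object Popularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time to download one of $k$ objects stored with a code of locality $r\ge2$ and availability $t$. We assume Fork-Join access, Poisson arrivals, and i.i.d. exponential service times of rate $\mu$. The known upper and lower bounds diverge at arrival rates that differ by a factor of order at least $t^{1-1/r}$. For every code and all object popularities, we prove new bounds in terms of the server loads. They give the stability threshold, up to a factor depending only on $r$, in two cases: equal loads, and single-parity codes with uniform popularities. When all requested objects use the same servers, we locate the threshold within $10\mu$, for all $r$, $t$ and popularities. In that case we also express the mean download time through the threshold, within a factor $1+O_r(t^{-1/(4r)})$ at every stable arrival rate.

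## I. Introduction

An availability code keeps each object on a systematic server and also makes it recoverable from $t$ disjoint groups of $r$ other servers [4]. Under Fork-Join (FJ) access, a request is queued at all of these servers, and it ends when the systematic server or one whole group has served it. This shortens an isolated download, but it spends server time on copies that are later cancelled.

Aktaş, Kadhe, Soljanin and Sprintson [1] analyzed this tradeoff. Let $\sigma$ be the download time in an empty system, and let $\eta=\mathbb E\sigma$. For arrival rate $\lambda$ and popularities $p_i$, their main result [1, Theorems 2 and 3] gives

$$
\sum_{i=1}^k\frac{p_i}{(t+1)\mu-p_i\lambda}\;\le\;\mathbb ET\;\le\;\eta+\frac{\lambda\,\mathbb E\sigma^2}{2(1-\lambda\eta)},\tag{1}
$$

each side holding when its denominators are positive.

Since $1/\eta$ is of order $\mu t^{1/r}$, (1) leaves the stability threshold anywhere between about $\mu t^{1/r}$ and $(t+1)\mu/\max_ip_i$. Moreover, neither side depends on how the recovery groups of different objects overlap.

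**Contributions and organization of the paper:** We keep the model of [1], with $r\ge2$.

1. For every code and all popularities, Theorem 1 bounds the download time and the threshold in terms of server loads. For equal loads, and for single-parity codes with uniform popularities, the threshold bounds match up to a factor depending only on $r$.
2. When all requested objects use the same servers, Theorem 2 places the threshold in $[1/\eta,\,1/\eta+10\mu]$ for all popularities. It also finds the limit of the additive term as $t\to\infty$ with $r$ fixed.
3. For the same systems, Theorem 3 shows that a Pollaczek–Khinchine formula with its pole at the threshold is asymptotically exact as $t\to\infty$ with $r$ fixed, uniformly in the load. Corollary 1 derives from it a lower bound for arbitrary codes. For $k\ge r$, that bound is asymptotically the best possible in the parameters of (1).

**Related work:** The Split-Merge bound on the right of (1) comes from [5] for MDS codes and from [2] for availability codes. Simplex codes with one requested object were studied in [3], through a heuristic M/G/1 approximation and the lower bound in (1). We know of no published improvement of (1) for general $r$ and $t$. Stability of $(n,k)$ FJ systems is treated in [6]; the completion rule there is symmetric in the servers and common to all requests. The service rate region [7] concerns routing without redundant copies.

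We use Loynes' construction [8] and Kingman's second-moment argument [9]. That a saturated system determines stability is the saturation rule of Baccelli and Foss [10]. Our potential function is a workload analogue of the relative completions of [11], constructed by the standard vanishing discount method. The main new step is Lemma 5, which bounds the benefit from servers that run ahead of the others.

Section II gives the model, and Section III treats the low-traffic regime. Section IV states the results. Section V studies two auxiliary systems, and Sections VI and VII complete the proofs.

## II. System Model

**Data Storage Model:** There are $n$ servers. Object $i$ has a systematic server $s_i$ and a family $\mathcal G_i$ of $t\ge1$ disjoint recovery groups, each of size $r\ge2$ and not containing $s_i$. These $m=1+rt$ servers form its *footprint* $N_i$.

**Request Arrival and Service Models:** Request $j$ asks for object $o_j$, which equals $i$ with probability $p_i$. We disregard objects with $p_i=0$. The request has a vector $S_j$ of i.i.d. $\mathrm{Exp}(\mu)$ service times, and the next request arrives $a_j\sim\mathrm{Exp}(\lambda)$ later. All these variables are independent.

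**Content Access Model:** A request joins the first-come first-served queue of every server in its footprint. Its remaining copies are removed when it completes. Put

$$c_i(x)=\min\Big\{x_{s_i},\ \min_{G\in\mathcal G_i}\max_{s\in G}x_s\Big\}.$$

The *workload* $w_s$ is the time until server $s$ is rid of all copies now present. A request for $i$ that finds workloads $w$ has download time $c_i(w+S)$. It changes the workloads to

$$\Gamma(w)_s=\max\big\{w_s,\ \min\{w_s+S_s,\ c_i(w+S)\}\big\},\qquad s\in N_i,$$

and leaves the others unchanged. Starting from $W_1=0$, we have

$$W_{j+1}=(\Gamma_j(W_j)-a_j)^+,\qquad T_j=c_{o_j}(W_j+S_j).$$

Call a map *topical* if it is nondecreasing and commutes with adding a constant to all coordinates. Topical maps are 1-Lipschitz in the maximum norm. Both $c_i$ and $\Gamma$ are topical, and $w\le\Gamma(w)\le w+S$.

By Loynes' construction, $(W_j,T_j)$ increases in distribution to a possibly infinite limit $(W,T)$. A finite limit is realized by a stationary sequence in which each workload vector depends only on earlier requests. The mean $\mathbb ET$ is nondecreasing in $\lambda$. The *stability threshold* is $\lambda^*=\sup\{\lambda:\mathbb ET<\infty\}$.

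**Notation:** Operations on vectors are coordinatewise, and $x^-=(-x)^+$. We write $c$ for the function of the request at hand, and $\sigma=c(S)$. In lemmas and proofs we take $\mu=1$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $r$.

## III. Download Time Under Low-Traffic Regime

Independence gives $\mathbb P\{\sigma>x\}=e^{-x}(1-(1-e^{-x})^r)^t$, as in [1, Theorem 1]. Part (ii) of the next lemma is the classical ageing property of coherent systems [12].

**Lemma 1.**

(i) $\eta=\int_0^1(1-u^r)^t\,du=\prod_{l=1}^t\big(1+\frac1{rl}\big)^{-1}$. Hence $(t+1)^{1/r}\le1/\eta\le(et)^{1/r}$ and $1/m\le\eta\le r/(r+1)$.

(ii) Let $f$ be a minimum of maxima of coordinates, and let $H\ge0$ be a fixed vector. Given $f(S-H)>0$, the variable $f(S-H)$ is stochastically at most $f(S)$. Moreover, $f(S)$ is below the exponential variable of the same mean in convex order.

(iii) If $\xi$ has i.i.d. coordinates and $u=\mathbb P\{\xi_s\le x\}$, then $\mathbb P\{c(\xi)\le x\}\le u+(u/\eta)^2$.

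*Proof.* (i) Integrate by parts, and use $(1+1/l)^{1/r}\le1+1/(rl)\le e^{1/(rl)}$ and $\sigma\ge\min_{s\in N_i}S_s$. The argument also covers $r=1$.

(ii) The conditioning event depends only on the set $\{s:S_s>H_s\}$. Put $S'_s=S_s-H_s$ on this set, and take fresh exponentials elsewhere. Given the set, $S'$ is distributed as $S$, and $S-H\le S'$. This proves the first claim.

For constant $H=x$, it follows that $\psi(x)=\mathbb E(f(S)-x)^+$ satisfies $\psi\le-\psi(0)\psi'$. Thus $\psi(x)\le\psi(0)e^{-x/\psi(0)}$, which is the convex order.

(iii) The union bound gives $u+tu^r\le u+(u/\eta)^r$. This suffices for $u\le\eta$, and otherwise the claim is trivial. ∎

In particular, for integers $l\ge1$ and $0\le\theta<1/\eta$,

$$\mathbb E(\sigma-x)^+\le\eta e^{-x/\eta},\qquad\mathbb E\sigma^l\le l!\,\eta^l,\qquad\mathbb Ee^{\theta\sigma}\le(1-\theta\eta)^{-1}.\tag{2}$$

For fixed $r$ and $t\to\infty$, we have $\mathbb P\{t^{1/r}\sigma>v\}\to e^{-v^r}$. By (2) the moments converge too, so

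$$\frac{\mathbb E\sigma^2}{2\eta^2}\to\kappa_r:=\frac{\mathbf\Gamma(1+2/r)}{2\,\mathbf\Gamma(1+1/r)^2},\tag{3}$$

where $\mathbf\Gamma$ is Euler's gamma function.

## IV. Download Time Under Queuing Regime

### A. Bounds on Download Time

We distinguish three systems. The first and the last are those of [1].

**Fork-Join General Arrival (FJ-GA):** The code and the popularities are arbitrary.

**Fork-Join Common Footprint (FJ-CF):** All requested objects have the same footprint. Their recovery groups and popularities are arbitrary, so requests may depart out of order.

**Fork-Join Fixed Arrival (FJ-FA):** Only one object is requested. This is a special case of FJ-CF.

The *load* of server $s$ is $\ell_s=\sum_{i:\,s\in N_i}p_i$. Let $\ell_d(G)$ be the $d$th largest load in a group $G$, and put

$$\bar\ell_d=\max_i\max_{G\in\mathcal G_i}\ell_d(G),\qquad\underline\ell_d=\min_i\min\Big\{\ell_{s_i},\min_{G\in\mathcal G_i}\ell_d(G)\Big\},\qquad\bar\ell_{r+1}=0.$$

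**Theorem 1.** *Consider any FJ-GA system, and let $1\le d\le r$ and $y>0$.*

*(a) For every $\lambda>0$,*
$$\mathbb P\{T\le y\}\le\frac{32\mu}{\lambda\underline\ell_d}+8t\Big(\frac{4d\mu}{\lambda\underline\ell_d}\Big)^d\min\{1,\mu y\}^{r-d}.$$

*(b) If $\lambda\bar\ell_1\le\mu t^{1/r}/(32r^2)$, then*
$$\mathbb P\{T>y\}\le8r\,e^{-\mu t^{1/r}y/(4r)}\qquad\text{and}\qquad\eta\le\mathbb ET\le7r\log(8r)\,\eta.$$

*(c) With the convention $1/0=\infty$,*
$$\min\Big\{\frac{t^{1/d}}{64d^2\,\bar\ell_1},\ \frac1{\bar\ell_{d+1}}\Big\}\le\frac{\lambda^*}\mu\le\frac{64d\,t^{1/d}}{\underline\ell_d}.$$

**Theorem 2.** *In every FJ-CF system, $\mathbb ET<\infty$ if and only if $\lambda<\lambda^*$, and*
$$\frac1\eta\le\lambda^*\le\frac1\eta+10\mu.$$
*For fixed $r$ and $t\to\infty$, we have $\lambda^*-1/\eta\to\kappa_r\mu$, uniformly over such systems.*

**Theorem 3.** *There is a constant $C_r$, depending only on $r$, such that every FJ-CF system satisfies, for all $\lambda<\lambda^*$,*
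$$\frac{\Pi(\lambda,\lambda^*)}{A}\le\mathbb ET\le A\,\Pi(\lambda,\lambda^*),$$
*where*
$$A=1+C_rt^{-1/(4r)},\qquad\Pi(\lambda,\lambda^*)=\eta+\frac{\lambda\,\mathbb E\sigma^2}{2(1-\lambda/\lambda^*)}.$$

**Corollary 1.** *Let $\Lambda\le1/\eta+10\mu$ be the threshold of FJ-FA. In any FJ-GA system, $\mathbb ET=\infty$ if $\lambda\max_ip_i\ge\Lambda$. Otherwise*
$$\mathbb ET\ge\sum_i\frac{p_i}2\Big(\frac1\Lambda+\frac1{\Lambda-p_i\lambda}\Big)\qquad\text{and}\qquad\mathbb ET\ge\frac1A\sum_ip_i\,\Pi(p_i\lambda,\Lambda).$$
*For each $k\ge r$, some code attains the second bound within the factor $A^2$, for all popularities and all these $\lambda$.*

We defer the proofs until the auxiliary systems of Section V are available.

### B. Performance Comparison of Availability Codes

Every code of length $n=1+rt$ gives an FJ-CF system. Examples are the binary Simplex codes and, for $q\ge3$, the $q$-ary Reed–Muller codes of degree $q-2$. In the latter, the lines through a point provide its recovery groups, and $r=q-1$. A direct sum of such codes splits into independent FJ-CF systems.

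In a *single-parity code*, each object belongs to $t$ parity checks, and each check consists of $r$ systematic servers and a parity server of its own. The other members of a check form a recovery group. Products of single parity-check codes and the design-based local parities of [4] have this form. Under uniform popularities,
$$\bar\ell_1=\underline\ell_{r-1}=\frac{1+t(r-1)}k,\qquad\bar\ell_r=\frac rk,$$
so the two sides of Theorem 1(c) have the same order for $d=r-1$.

If all $n$ loads are equal, they equal $m/n$, and the two sides have the same order for $d=r$. The table lists the resulting thresholds for $\mu=1$.

| System | Range left by (1) | This paper |
|---|---|---|
| FJ-CF, any popularities | $1/\eta$ to $(t+1)/\max_ip_i$ | $1/\eta$ to $1/\eta+10$ |
| Equal loads | $1/\eta$ to $(t+1)/\max_ip_i$ | $\Theta(n\,t^{1/r-1})$ |
| Single-parity, uniform popularities | $1/\eta$ to $k(t+1)$ | $\Theta(k\,t^{1/(r-1)-1})$ |

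**Remark 1.** In the last row the threshold per object decays polynomially in $t$ when $r\ge3$, although both poles in (1) grow with $t$.

## V. Variants of the Fork-Join System

This section concerns FJ-CF, and all vectors are indexed by the $m$ common servers. For workloads $w$, let $M=\max w$. We call $H=M-w$ the vector of *leads* and $R=\max H$ the *spread*. Put $\Delta=c(S-H)^+$. The definition of $\Gamma$ gives the following.

**Observation 1.** We have $\max\Gamma(w)=M+\Delta$ and $0\le\Delta\le\sigma$. If $\Delta>0$, the new leads are $(H+\Delta-S)^+$. If $\Delta=0$, no lead grows and the spread falls by at least $\min_sS_s$. Between arrivals no lead grows.

### A. Fork-Join System in the Saturated Model

In the saturated model all requests are present at time zero. The workloads after $j$ requests are $\Gamma_{1:j}(0)$, where $\Gamma_{1:j}=\Gamma_j\circ\dots\circ\Gamma_1$. By subadditivity the limit
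$$\gamma=\lim_{j\to\infty}j^{-1}\,\mathbb E\max\Gamma_{1:j}(0)$$
exists, and $1/m\le\gamma\le\eta$.

**Lemma 2.** *There is a topical function $V$ with $\min w\le V(w)\le\max w$ and $\mathbb EV(\Gamma(w))=V(w)+\gamma$ for all $w\in\mathbb R^m$.*

*Proof.* For $0<\alpha<1$, the function $V_\alpha(w)=(1-\alpha)\sum_{j\ge0}\alpha^j\,\mathbb E\max\Gamma_{1:j}(w)$ is topical and satisfies
$$V_\alpha(w)=(1-\alpha)\max w+\alpha\,\mathbb EV_\alpha(\Gamma(w)).$$
As $\alpha\uparrow1$, we have $(1-\alpha)V_\alpha(0)\to\gamma$. The 1-Lipschitz functions $V_\alpha-V_\alpha(0)$ converge along a subsequence to a topical $V$ with $V(0)=0$. Dominated convergence gives the equation. ∎

To apply $V$ to the system with arrivals, we must control the spread. Put $\vartheta=(1-\eta)/(2\eta)$.

**Lemma 3.** *Starting empty, $J^{-1}\sum_{j\le J}\mathbb Ee^{\vartheta R_j}\le m^7$ for all $\lambda$ and $J$.*

*Proof.* Condition on the workloads and the requested object, and let $\mathcal A=\{\Delta>0\}$. The variable $1_{\mathcal A}e^{\vartheta\Delta}$ is nondecreasing in $S_s$. Chebyshev's association inequality, Lemma 1(ii) and (2) therefore give
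$$\mathbb E\big[1_{\mathcal A}e^{\vartheta(\Delta-S_s)}\big]\le\alpha\,\mathbb P(\mathcal A),\qquad\alpha=\frac1{(1-\vartheta\eta)(1+\vartheta)}=\frac{4\eta}{(1+\eta)^2}.$$

Let $u_{j,s}$ and $v_{j,s}$ denote $\mathbb E[1_{\mathcal A_j}e^{\vartheta H_s}]$, with the lead taken just before and just after arrival $j$, respectively. Observation 1 yields
$$v_{j,s}\le1+\alpha u_{j,s},\qquad\mathbb Ee^{\vartheta H_{j+1,s}}-\mathbb Ee^{\vartheta H_{j,s}}\le v_{j,s}-u_{j,s}.$$
Since $H_1=0$, the second inequality sums to $\sum_{j\le J}u_{j,s}\le\sum_{j\le J}v_{j,s}$. The first then gives $\sum_{j\le J}v_{j,s}\le J/(1-\alpha)$.

Splitting on $\mathcal A_j$ and using $\min_sS_s\sim\mathrm{Exp}(m)$, we also have
$$\mathbb Ee^{\vartheta R_{j+1}}\le\frac m{m+\vartheta}\,\mathbb Ee^{\vartheta R_j}+\sum_sv_{j,s}.$$
Summing over $j$ bounds the average in the lemma by $(1+m/\vartheta)\,m/(1-\alpha)$. Lemma 1(i) gives $1/\vartheta\le2r$ and $1/(1-\alpha)\le(2r+1)^2$. The bound is thus at most $8m^5\le m^7$. ∎

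By Fatou's lemma, a finite steady state satisfies $\mathbb Ee^{\vartheta R}\le m^7$. For any $[0,1]$-valued variable $\iota$ with mean $p>0$, Jensen's inequality then gives
$$\mathbb E[R\iota]\le\frac p\vartheta\log\frac{m^7}p.\tag{4}$$

**Lemma 4.** *We have $\mathbb ET<\infty$ if and only if $\rho:=\lambda\gamma<1$. In that case, with $X=V(\Gamma(W))-V(W)$,*
$$\mathbb EV(W)=\frac{\lambda\,\mathbb EX^2}{2(1-\rho)}+I,\qquad0\le I\le\frac1\vartheta\log\frac{m^7}{1-\rho},\tag{5}$$
$$|\mathbb ET-\eta-\mathbb EV(W)|\le7\vartheta^{-1}\log m.\tag{6}$$

*Proof.* Write $V_j=V(W_j)$. The function $\phi(x)=V((\Gamma_j(W_j)-x)^+)$ is nonincreasing and 1-Lipschitz, so $\iota_j=1+\phi'(a_j)$ lies in $[0,1]$. If $\iota_j>0$, then $\min W_{j+1}=0$, and hence $V_{j+1}\le R_{j+1}$.

Apply the identity $\mathbb Ef(a_j)=f(0)+\mathbb Ef'(a_j)/\lambda$ to $f=\phi$ and $f=\phi^2$. With Lemma 2, this gives
$$\mathbb E[V_{j+1}-V_j]=\gamma-\mathbb E[1-\iota_j]/\lambda,$$
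$$\mathbb E[V_{j+1}^2-V_j^2]=2\gamma\,\mathbb EV_j+\mathbb EX_j^2-\tfrac2\lambda\,\mathbb E[V_{j+1}(1-\iota_j)].$$

Let $\rho<1$, and sum the second identity from the empty state. Lemma 3 and $0\le X_j\le\max S_j$ show that the averages of $\mathbb EV_j$ are bounded. So are those of $\mathbb EM_j\le\mathbb EV_j+\mathbb ER_j$. Since $\mathbb EM_j$ is nondecreasing, $W$ and $T$ are integrable.

In steady state both increments on the left are integrable, because $|V_{j+1}-V_j|\le\max S_j+a_j$. An integrable difference of identically distributed variables has mean zero. The first identity thus gives $\mathbb E\iota_j=1-\rho$. The second gives (5) with $I=\mathbb E[V_{j+1}\iota_j]/(1-\rho)$, which is bounded by (4).

Inequality (6) follows from (4) and $\min W+\sigma\le T\le M+\sigma$. Finally, $\mathbb EX^2\ge\gamma^2$, so $\mathbb ET\to\infty$ as $\rho\uparrow1$. Monotonicity in $\lambda$ covers $\rho\ge1$. ∎

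### B. Fork-Join System in the Paced Model

In the paced model an outside clock removes one request every $b$ time units, where $0<b\le1/6$. The leads obey $B_{j+1}=(B_j+b-S_j)^+$. We use the stationary solution driven by the same service times as the original system.

The coordinates of $B_j$ are independent M/D/1 waiting times. Hence $\mathbb P\{B_{j,s}=0\}=1-b$ and $\mathbb EB_{j,s}=b^2/(2(1-b))$.

Let $\xi_j=S_j-B_j$. For $x\ge0$, we have $\mathbb P\{\xi_{j,s}>x\}=(1-h)e^{-x}$, where $1-h=\mathbb Ee^{-B_{j,s}}$. Taking $x=b$ shows that $1-h=(1-b)e^b$. Therefore
$$\frac{b^2}2+\frac{b^3}3\le h\le\mathbb EB_{j,s}\le\frac35b^2,\qquad\varepsilon:=\mathbb E\xi_{j,s}^-=\mathbb EB_{j,s}-h\le\frac4{15}b^3.\tag{7}$$
Integrating Lemma 1(iii) over $x<0$ gives
$$\mathbb E\,c(\xi_j)^-\le(1+h/\eta^2)\,\varepsilon.\tag{8}$$

We need two further facts. First, $\Gamma(w)\ge\min\{w+S,c(w+S)\}$. So for scalars $z,\delta$ and a vector $v$,
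$$w\ge z-v,\quad\delta\le c(S-v)\quad\Longrightarrow\quad\Gamma(w)\ge z+\delta-(v+\delta-S)^+.\tag{9}$$

Second, let $v\ge0$ have i.i.d. coordinates and be independent of the request. Then $(S-v)^+$ is distributed as $(S-v_0)^+$, where $v_0=-\log\mathbb Ee^{-v_s}\le\mathbb Ev_s$. Hence
$$\mathbb E\min\{b,c(S-v)^+\}\ge\mathbb E\min\{b,\sigma\}-\mathbb Ev_s.\tag{10}$$

**Lemma 5.** *In every FJ-CF system,*
$$\gamma\ge(1-h)\,\mathbb E\big[1-e^{-\min\{b,\sigma\}}\big]-(2+h/\eta^2)\,\varepsilon.$$

*Proof.* Define
$$\beta_j=\min\{b,\sigma_j\},\qquad\tilde B_{j+1}=(\beta_j-\xi_j)^+,\qquad\tilde\delta_j=\min\{b,c_{o_j}(S_j-\tilde B_j)\}.$$
Then $0\le\tilde B_j\le B_j$ and $\tilde\delta_j\le\beta_j$. By (9) and induction, $\Gamma_{1:j}(0)\ge\sum_{l\le j}\tilde\delta_l-\tilde B_{j+1}$. Hence $\gamma\ge\mathbb E\tilde\delta_2$.

Put $f(y)=\min\{b,c_{o_2}(y)^+\}$ and $Y(x)=S_2-(x-\xi_1)^+$. Since $Y(\beta_1)\ge\xi_2$, (8) and (10) give
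$$\gamma\ge\mathbb Ef(Y(\beta_1))-(1+h/\eta^2)\varepsilon,\qquad\mathbb Ef(Y(0))\ge\mathbb E\beta_1-\varepsilon.\tag{11}$$

Let $E_s(x)=\{0<Y_s(x)=c_{o_2}(Y(x))<b\}$. For fixed $x$ these events are almost surely disjoint. Differentiating along $x$ gives
$$\mathbb E\big[f(Y(0))-f(Y(\beta_1))\big]=\int_0^b\sum_s\mathbb P\{\sigma_1>x,\ \xi_{1,s}<x,\ E_s(x)\}\,dx.\tag{12}$$

Fix $x$ and $s$. Condition on $o_1$, $o_2$ and all variables of the other servers. Then $E_s(x)$ says that $Y_s(x)$ lies in a fixed subset of $(0,b)$. Given also $S_{1,s}$ and $B_{1,s}$, its probability is therefore $Ke^{-(x-\xi_{1,s})^+}$, where $K$ does not depend on these two variables.

Let $\omega$ be the value that $1\{\sigma_1>x\}$ takes when $S_{1,s}>x$. The indicator is always at most $\omega$. It equals $\omega$ when $\xi_{1,s}>x$, because $S_{1,s}\ge\xi_{1,s}$. With $q(x)=1-(1-h)e^{-x}$, the conditional probabilities thus satisfy
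$$\mathbb P\{\sigma_1>x,\ \xi_{1,s}<x,\ E_s(x)\}\le q(x)\,\omega K,$$
$$\mathbb P\{\sigma_1>x,\ \xi_{1,s}>x,\ E_s(x)\}=(1-q(x))\,\omega K.$$
The first is therefore at most $q(x)$ times their sum.

Remove the conditioning and sum over $s$. The integrand in (12) is then at most $q(x)\,\mathbb P\{\sigma>x\}$. The lemma follows from (11) and
$$\mathbb E\beta_1-\int_0^bq(x)\,\mathbb P\{\sigma>x\}\,dx=(1-h)\,\mathbb E[1-e^{-\beta_1}].\qquad∎$$

## VI. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* **Part (a).** Put $U=\{s:\ell_s\ge\underline\ell_d\}$, $\theta=\lambda\underline\ell_d/4$ and $q=t(d/\theta)^d\min\{1,y\}^{r-d}$. We must show that $\mathbb P\{T\le y\}\le8(1/\theta+q)$, and we may assume that this number is below one.

Define
$$\phi(v)=e^{\theta(y-v)^+},\qquad\chi(v)=\phi(v)1\{v\le y\},\qquad\Phi_j=\max_{s\in U}\mathbb E\phi(W_{j,s}).$$
In a recovery group $G$, choose a set $G'\subseteq G\cap U$ of size $d$. Then
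$$\chi\big(\max_{s\in G}(w_s+S_s)\big)\le\prod_{s\in G'}\phi(w_s)^{1/d}e^{-\theta S_s/d}\prod_{s\in G\setminus G'}1\{S_s\le y\}.$$
Take expectations, apply Hölder's inequality, and sum over the groups and the systematic server. For every $i$, this gives
$$\mathbb E[\chi(T_j)\mid o_j=i]\le(1/\theta+q)\,\Phi_j.\tag{13}$$

If $s$ is in the requested footprint, then $\phi(\Gamma(w)_s)\le1+\chi(w_s+S_s)+\chi(c(w+S))$. Also $\phi((v-a)^+)\le e^{\theta a}\phi(v)$. For $s\in U$ it follows that
$$(1-\theta/\lambda)\,\mathbb E\phi(W_{j+1,s})\le(1-\ell_s)\,\mathbb E\phi(W_{j,s})+\ell_s\big(1+(2/\theta+q)\Phi_j\big).$$

These expectations are bounded and decrease in $j$. Pass to the limit at a server attaining $\Phi=\lim_j\Phi_j$. Since $\theta/(\lambda\ell_s)\le1/4$ and $2/\theta+q\le1/4$, we obtain $\Phi\le2$. Now (13) proves (a).

**Part (b).** We argue for any system whose groups have at most $d$ servers, each of load at most $\bar\ell_1$. Suppose that $\lambda\bar\ell_1\le t^{1/d}/(32d^2)$, and put $\theta=t^{1/d}/(4d)$.

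Let $\tau$ be the time until the first of $l=\lceil t/2\rceil$ idle groups finishes. By Lemma 1(i),
$$\mathbb E\tau\le\int_0^1\frac{(1-u^d)^l}{1-u}\,du\le d\int_0^1(1-u^d)^{l-1}\,du\le d\,l^{-1/d}\le\frac1{2\theta}.$$
So $\mathbb Ee^{\theta\tau}\le2$, by Lemma 1(ii).

We show by induction that $\mathbb Ee^{\theta W_{j,s}}\le2$ for every server in a recovery group. Assume this for $j$, and fix the requested object. The average of $\exp(\theta\max_{s\in G}W_{j,s})$ over its $t$ groups has mean at most $2d$. At least $l$ groups are within twice this average, and they are chosen independently of $S_j$. Therefore $\mathbb E[e^{\theta T_j}\mid o_j]\le8d$.

We have $\Gamma_j(W_j)_s\le\max\{W_{j,s},T_j\}$ and $e^{\theta(v-a)^+}-1\le e^{-\theta a}(e^{\theta v}-1)$. Hence
$$\mathbb Ee^{\theta W_{j+1,s}}-1\le\frac\lambda{\lambda+\theta}\,(1+8d\,\bar\ell_1)\le1,$$
which completes the induction.

Thus $\mathbb Ee^{\theta T}\le8d$. For $d=r$, part (b) follows from the inequalities of Markov and Jensen, Lemma 1(i), and $T\ge\sigma$.

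**Part (c).** If $\lambda\underline\ell_d>64d\,t^{1/d}$, the bound in (a) stays below one as $y\to\infty$. Then $\mathbb ET=\infty$.

Now let $\lambda$ be smaller than the left side of (c). Call a server *light* if $\ell_s\le\bar\ell_{d+1}$. Without cancellations a light server would be a stable M/M/1 queue. So
$$Q_j=\max_{s\text{ light}}(W_{j,s}+S_{j,s})$$
is stochastically bounded by a square-integrable variable $Q$. Here an empty maximum is zero.

Put $Y_1=Q_1$ and $Y_{j+1}=\max\{Q_{j+1},Y_j-a_j/2\}$. Since $Q_l$ is independent of $a_l,a_{l+1},\dots$,
$$\mathbb EY_j\le\sum_{l\le j}\mathbb E\big(Q_l-\tfrac12(a_l+\dots+a_{j-1})\big)^+\le\mathbb EQ+\lambda\,\mathbb EQ^2.$$

Form a second system $(\hat W,\hat T)$ by deleting the light servers from all groups, disallowing completion through the systematic server, and halving the interarrival times. Its groups have at most $d$ servers, so the proof of (b) bounds $\mathbb E\hat T_j$ uniformly in $j$.

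Suppose that $W_{j,s}\le Y_j+\hat W_{j,s}$ at all servers that are not light. Then $T_j\le Y_j+\hat T_j$, and the recursions carry the supposition to $j+1$. By induction, $\sup_j\mathbb ET_j<\infty$. ∎

*Proof of Theorem 2.* Lemma 4 gives the first claim, and $\lambda^*=1/\gamma\ge1/\eta$.

**Upper bound.** Put
$$\nu=1+1/\eta,\qquad y=\log(1+\nu/6),\qquad z=1-e^{-y}=\frac\nu{\nu+6},\qquad b=\frac y\nu\le\frac16.$$
The function $1-e^{-\min\{b,x\}}$ is concave, so Lemma 1(ii) gives $\mathbb E[1-e^{-\min\{b,\sigma\}}]\ge z/\nu$. By Lemma 5 and (7),
$$\nu\gamma\ge z-\nu^{-2}\Big(\frac35y^2z+\frac8{15}y^3+\frac4{25}y^5\Big).$$
We have $y\le(1+y)z$ and $(1+y)^l\le l^le^{1-l}e^y$. The bracket is therefore at most
$$z^3e^y\Big(\frac35\cdot\frac4e+\frac8{15}\cdot\frac{27}{e^2}+\frac4{25}\cdot\frac{3125}{e^4}\Big)<12z^3e^y=2\nu z^2.$$
Hence $\gamma\ge(\nu+4)/(\nu+6)^2$, and
$$\lambda^*\le\nu+8+\frac4{\nu+4}\le\frac1\eta+10.$$
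In particular,
$$0\le\eta-\gamma\le10\eta^2,\qquad\gamma\ge\eta/11.\tag{14}$$

**The limit.** Consider any sequence of FJ-CF systems with $r$ fixed and $t\to\infty$. It suffices to show that $(\eta-\gamma)/\eta^2\to\kappa_r$. Lemma 5 with $b=2\eta\log(1/\eta)$, together with (2) and (7), gives
$$\gamma\ge\eta-\tfrac12\mathbb E\sigma^2-O\big(\eta^3\log^5(1/\eta)\big).$$
By (3), the upper limit is at most $\kappa_r$.

For the reverse inequality, let $e_j=\mathbb E[\sigma_j-\Delta_j]\ge0$ in the saturated model. The averages of $e_j$ tend to $\eta-\gamma$. By (14), the indices with $e_j>\eta^{3/2}$ have upper density at most $10\sqrt\eta$. For each system we can therefore choose $j$ with
$$e_j\le\eta^{3/2},\qquad e_{j+1}\le\eta-\gamma+o(\eta^2).$$

Request $j+1$ finds leads at least $(\Delta_j-S_j)^+$. Summing over its $rt$ recovery servers, define
$$L(x)=\sum_s\big(1-e^{-(x-S_{j,s})^+}\big).$$
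For fixed $v>0$, the mean of $L(v\eta)$ is asymptotic to $rt\eta^2v^2/2$, and its variance is at most $v\eta$ times its mean. Since $t\eta\to\infty$, we get $L(v\eta)/(rt\eta^2)\to v^2/2$ in probability. By monotonicity this holds locally uniformly in $v$. Thus $L(\Delta_j)/(rt\eta^2)$ has the same limit law as $\sigma^2/(2\eta^2)$, and that law has mean $\kappa_r$.

With $u=1-e^{-x}$, a group $G$ with leads $H$ finishes by time $M+x$ with probability
$$\prod_{s\in G}\big(u+(1-u)(1-e^{-H_s})\big)\ge u^r+u^{r-1}(1-u)\sum_{s\in G}(1-e^{-H_s}).$$
Multiply the complementary probabilities, using $1-u^r-v\le(1-u^r)e^{-v}$ for $v\ge0$. The systematic server contributes a factor at most $e^{-x}$. Integrating over $x$ gives
$$e_{j+1}\ge\mathbb E\int_0^1(1-u^r)^t\big(1-e^{-u^{r-1}(1-u)L(\Delta_j)}\big)\,du.$$
Substitute $u=t^{-1/r}v$ and apply Fatou's lemma:
$$\liminf\frac{e_{j+1}}{\eta^2}\ge\kappa_r\int_0^\infty rv^{r-1}e^{-v^r}\,dv=\kappa_r.\qquad∎$$

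## VII. M/G/1 Queue Approximation for FJ-CF

Identity (5) already has the Pollaczek–Khinchine form. It remains to show that $V(W)$ is close to the largest workload and that $X$ is close to $\sigma$.

**Lemma 6.** *Fix $r$ and let $t$ be large. Put $g=M-V(W)\ge0$. Uniformly over FJ-CF systems and $\lambda<\lambda^*$,*
$$\mathbb Eg=O(\eta^{3/2}),\qquad\mathbb ET=\eta+\mathbb EV(W)+O(\eta^{3/2}).$$

*Proof.* Take $b=2\eta\log(1/\eta)$, and construct $W_j$ and $B_j$ jointly in steady state. Note that $\log m=O(\log(1/\eta))$ and $1/\vartheta=O(\eta)$. For $\delta_j=\min\{b,c_{o_j}(\xi_j)\}\le\sigma_j$, formulas (2), (7), (8) and (10) give
$$\eta-\mathbb E\delta_j=O(b^2).\tag{15}$$

**Comparison with the paced leads.** Let $D_j=\max_s(H_{j,s}-B_{j,s})^+\le R_j$. Omitting the index $j$, we have
$$W\ge M-D-B,\qquad T\ge M-D+c(\xi).\tag{16}$$
After the arrival, the lead of server $s$ is at most $\max\{D+\sigma-\xi_s,\ (M-T)^+\}$. Its next paced lead is $(b-\xi_s)^+$. Therefore
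$$D_{j+1}\le(D-\zeta)^+,\qquad\zeta=\min\{b-\sigma,\ c(\xi)\}.$$
By stationarity, $\mathbb E\min\{D,\zeta\}\le0$. For $x>0$ this implies
$$\mathbb P\{D\ge x\}\le\mathbb P\{\zeta<x\}+\mathbb E\zeta^-/x.$$

Take $x=\eta^{3/2}$. By (2), (7) and (8), $\mathbb E\zeta^-=O(\eta^{5/2})$ and $\mathbb P\{\sigma>b-x\}=O(\eta^2)$. Lemma 1(iii), with $u\le h+x$, gives $\mathbb P\{c(\xi)<x\}=O(\eta)$. So $\mathbb P\{D\ge x\}=O(\eta)$, and (4) yields
$$\mathbb ED\le x+\mathbb E[R\,1\{D\ge x\}]=O(\eta^{3/2}).$$

**The potential at the paced leads.** Run two saturated systems on the same requests, with workloads $\bar w_j=\Gamma_{1:j}(0)$ and $\underline w_j=\Gamma_{1:j}(-B_1)$. By Lemma 2, for every $J$,
$$-\mathbb EV(-B_1)=\mathbb E[V(\bar w_J)-V(\underline w_J)]\le\mathbb E\max(\bar w_J-\underline w_J).$$

Put $\bar Z_j=\sum_{l=1}^j\sigma_l$, $Z_j=\sum_{l=1}^j\delta_l$ and $\Sigma_j=\sum_{j<l\le J}S_l$. Then $\bar w_J\le\bar Z_j+\Sigma_j$ for $1\le j\le J$.

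By (9), $\underline w_{j-1}\ge Z_{j-1}-B_j$, so $\underline w_j\ge\min\{\underline w_{j-1}+S_j,\ Z_j\}$. Iterating,
$$\underline w_J\ge\min\Big\{\Sigma_0-B_1,\ \min_{1\le j\le J}(Z_j+\Sigma_j)\Big\}.$$
Since $\bar Z_j-Z_j$ is nondecreasing and $Z_J\le Jb$, it follows that
$$\bar w_J-\underline w_J\le\bar Z_J-Z_J+(Jb+B_1-\Sigma_0)^+.$$

We have $\mathbb Ee^{b-S_s}\le0.6$, and hence $\mathbb Ee^{B_{1,s}}\le\sum_{l\ge0}0.6^l<3$. Use $v^+\le e^v$ and (15), with $J=\lceil6\log m\rceil$:
$$-\mathbb EV(-B_1)\le O(Jb^2)+3m(0.6)^J=O(\eta^{3/2}).$$

By (16), $g\le D-V(-B)$, which proves the first claim. The second follows from (15), (16) and $T\le M+\sigma$. ∎

*Proof of Theorem 3.* By (2) and (14), $\Pi=\Pi(\lambda,\lambda^*)$ is within absolute constant factors of $\eta/(1-\rho)$. For bounded $t$, (5), (6), $\gamma^2\le\mathbb EX^2\le\mathbb E(\max S)^2$ and $\mathbb ET\ge\eta$ show that $\mathbb ET$ has this order too. We may thus assume that $t$ is large.

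We have $0\le X\le\sigma+g$ and $\mathbb E[X\mid W]=\gamma$. So $\mathbb EX^2\le\mathbb E[X\sigma]+\gamma\,\mathbb Eg$, which implies
$$\mathbb EX^2\le\mathbb E\sigma^2+2\gamma\,\mathbb Eg.$$
In the other direction, $\mathbb E(\sigma-X)^+\le\eta-\gamma+\mathbb Eg=O(\eta^{3/2})$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sigma^2-\mathbb EX^2\le2\,\mathbb E[\sigma(\sigma-X)^+]\le2\sqrt{\mathbb E\sigma^3\;\mathbb E(\sigma-X)^+}=O(\eta^{9/4}).$$
Lemma 6 and (5) now give
$$\mathbb ET=(1+O(\eta^{1/4}))\,\Pi+I.$$
Since $I\ge0$ and $\eta\le t^{-1/r}$, this proves the lower bound.

For the upper bound, first let $1-\rho\le\sqrt\eta$. Then (5) gives $I/\Pi=O(\sqrt\eta\log(1/\eta))$, which suffices. If instead $1-\rho>\sqrt\eta$, Theorem 2 gives
$$1-\lambda\eta\ge1-\rho-10\eta\ge(1-10\sqrt\eta)(1-\rho).$$
The upper bound in (1) is then at most $(1+O(\sqrt\eta))\,\Pi$. ∎

*Proof of Corollary 1.* Deleting the requests for objects other than $i$ can only lower the workloads. As in [1, Theorem 2], $\mathbb ET$ is therefore at least the $p_i$-weighted average of the FJ-FA means at rates $p_i\lambda$. Theorems 2 and 3 give the divergence and the second bound.

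In FJ-FA, the relation $c(w)=\max w$ holds initially and is preserved by the recursion. Hence $T=\max\Gamma(W)\ge V(\Gamma(W))$. At arrival rate $\lambda$, (5) then gives
$$\mathbb ET\ge\gamma+\frac{\lambda\gamma^2}{2(1-\rho)}=\frac12\Big(\frac1\Lambda+\frac1{\Lambda-\lambda}\Big).$$
This yields the first bound.

For attainment, give each recovery group of object $i$ its own $r$ servers. Let them store $r-1$ other objects and the sum of these with object $i$. The footprints are disjoint, so the system splits into independent FJ-FA systems, and Theorem 3 applies to each. ∎

## VIII. Conclusions and Future Directions

With a common footprint, Fork-Join access gains at most $10\mu$ in throughput over Split-Merge, whatever the locality and the popularities. For fixed $r$ and large $t$, moving the pole of the Split-Merge formula to the true threshold makes it accurate at all stable rates. With overlapping footprints, the server loads give the order of the threshold in the two cases of Section IV-B.

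Three questions remain open. First, the bounds of Theorem 1 need not match for irregular loads, and they do not determine the download time near the threshold. Second, the constant $10$ is not optimized, and for small $t$ the pole $(t+1)\mu$ in (1) remains the better explicit bound on $\Lambda$. We do not know whether $10$ can be replaced by $1$. Third, we do not know whether the factor $A$ in Theorem 3 can be bounded independently of $r$.
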